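# Multi-Agent MAML: Stationary Points Are PLS-Complete with Two Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) is known to converge in Markov potential games, with an iteration bound that is exponential in the number $T$ of adaptation steps. This dependence has been attributed to multi-step adaptation in general. We ask whether it is instead a cost of having several agents, and whether a better meta-algorithm could avoid it. For softmax policy gradient on tasks of a fixed size, we prove that MAML needs only $\mathrm{poly}(T)$ iterations with one agent, and $2^{\Theta(T)}$ iterations in the worst case with two. When the number of states can grow, computing what MAML guarantees, an approximate stationary point no worse than the starting point, is PLS-complete. This holds for two agents with identical rewards and two actions each, at constant accuracy, and with every individual game solvable by inspection. The problem stays CLS-hard if an inverse-polynomial loss in value is allowed. The main step shows that mixtures of small coordination games can reproduce a rich class of quartic polynomials as their meta-objective. We also show that online meta-learning with two agents needs a number of games linear in $T$.

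## 1 Introduction

Agents that face many related tasks can save work by learning a common initialization. MAML [7] does so by gradient ascent on the performance reached after $T$ steps of adaptation. Mao et al. [16] brought this method to Markov potential games, where the agents adapt by independent softmax policy gradient. They proved that the meta-objective is smooth and that MAML finds an $\varepsilon$-stationary point. Their smoothness constant, and hence their iteration bound, contains a factor $4^T$. The factor matters because their guarantee of an $\varepsilon$-Nash equilibrium in each game uses $T$ of order $\varepsilon^{-2}$.

A remark in [16] suggests that exponential dependence cannot be avoided, by analogy with supervised learning. Tabular policy gradient, however, has much more structure than gradient descent on an arbitrary loss, and the analysis treats one agent and many agents alike. We therefore ask: *does the second agent change the complexity of MAML?*

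It does. With one agent, the Hessian of the value is bounded by a multiple of the gradient, so nearby trajectories separate only while they move. Two agents can wait near a mixed equilibrium while their perturbations grow exponentially. This instability alone does not make optimization hard. We show that it can be controlled precisely enough, across a mixture of games, to encode any polynomial local search problem.

**Contributions.** 1) For one agent and tasks of a fixed size, we prove that the meta-objective is $\mathrm{poly}(T)$-smooth at a constant inner step size (Section 3). 2) For two agents, we construct mixtures of coordination games whose meta-objective reproduces a prescribed quartic to exponential accuracy (Section 4.1). 3) We deduce that MAML needs $2^{\Omega(T)}$ iterations on games with three states, which matches [16] up to the constant in the exponent. We also prove PLS-completeness, and CLS-hardness of a relaxed problem, so no meta-algorithm is efficient unless these classes are tractable (Section 4.2). 4) For games that arrive online, we show that $\Theta(T)$ games are necessary and sufficient for a small constant average regret (Section 5). All the lower bounds also hold for natural policy gradient adaptation.

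**Related Work.** Analyses of multi-step MAML either use an inner step size of order $1/T$ [11] or have constants exponential in $T$ [4, 16]. Zhang and Razaviyayn [22] give polynomial and exponential upper bounds for unrolled bilevel problems, depending on the lower-level curvature. Exponential sensitivity is known for unrolled dynamics [18] and for mirror descent [20]. These results do not bound the cost of finding a stationary point from below. For games, [9] studies warm starts in normal-form games, and [21] studies equilibria of a meta-game and one-step MAML in Markov potential games.

Finding stationary points of smooth functions given by programs is PLS-complete [10]. Its constrained analogue is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [5], even for quadratics [6], as is finding a mixed equilibrium of a large congestion game [2]. We reduce from [10] and [6], and we follow [2, 6] in enforcing circuit gates by squared penalties. In our instances each game is trivial, and the difficulty comes from sharing an initialization. We know of no earlier completeness result for stationarity of the MAML objective.

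Several tools are borrowed. The bound of the Hessian by the gradient is a form of non-uniform smoothness [17], and bounding path length through function values follows Łojasiewicz and Kurdyka [13]. We also use Poincaré's linearization at a repelling fixed point [19], approximation by shifted sigmoids [14], the counting of line segments in a thin set [1], and the threshold adversary of online learning [15, 8].

## 2 Preliminaries

**Markov potential game.** We consider discounted games with $N$ agents, $S$ states, at most $A$ actions per agent, an initial distribution $\rho$, and a common reward in $[-1,1]$. Such a game $\mathbb G$ is a Markov potential game whose potential $\Phi(\theta;\mathbb G)$ is the expected discounted reward. Agent $i$ uses the softmax policy $\pi_i(a|s)\propto\exp\theta_i(a|s)$. We write $H=1/(1-\gamma)$ and $d(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s)$. The advantage of agent $i$, averaged over the other agents' actions, is $\bar A_i(s,a)$.

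By Lemma 13 of [16], we have $\|\nabla\Phi\|\le B_G$ and $\|\nabla^2\Phi\|\le L_G$, and $\nabla^2\Phi$ is $L_H$-Lipschitz. These constants depend only on $N$ and $\gamma$, with $L_G=6NH^3$.

**Base algorithms.** A step $\zeta(\theta;\mathbb G)$ of independent policy gradient (PG) is $\theta+\alpha\nabla\Phi(\theta;\mathbb G)$. It adds $\alpha\, d(s)\pi_i(a|s)\bar A_i(s,a)$ to $\theta_i(a|s)$. A step of independent natural policy gradient (NPG) adds $\alpha\bar A_i(s,a)$ instead. Gradients are exact, as in [16].

**Meta-learning.** For a distribution $p$ over games with common state and action spaces, the meta-objective is
$$F_T(\theta)=\mathbb E_{\mathbb G\sim p}\big[\Phi(\zeta^T(\theta;\mathbb G);\mathbb G)\big].$$

**Definition 1.** A parameter $\theta$ is an *$(\varepsilon,\omega)$-solution* if $\|\nabla F_T(\theta)\|\le\varepsilon$ and $F_T(\theta)\ge F_T(0)-\omega$.

If $F_T$ is $L_F$-smooth, then MAML with outer step size $1/L_F$, started from the uniform policy $\theta=0$, finds an $(\varepsilon,0)$-solution within $\lceil4HL_F/\varepsilon^2\rceil$ iterations. For PG with $\alpha\le1/L_G$, the bound of [16] is $L_F=(\alpha TB_GL_H+L_G)4^T$.

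Some condition on the value is needed, because stationarity alone is trivial. Give one arbitrary action per agent and state a logit equal to a large multiple of $T+\log(1/\varepsilon)$. Adaptation moves the logits by $O(T)$, so the final PG gradient has norm at most $2^{-T}\varepsilon$, while the Jacobian of $\zeta^T$ has norm at most $2^T$.

**Local search.** PLS [12] is the class of problems reducible to finding a local optimum when the objective and an improving neighbor, if one exists, are computable in polynomial time. It contains CLS. Neither class is believed to be solvable in polynomial time.

## 3 Meta-Learning for Single-Agent Tasks

We first show that the exponential factor disappears when $N=1$.

**Theorem 1.** *For all $S,A,\gamma$ there is a constant $C$ with the following property. If one agent runs PG with $\alpha\le1/L_G$, then $F_T$ is $(2T)^C$-Lipschitz and $(2T)^C$-smooth for every task distribution and every $T\ge1$. Consequently, MAML finds an $(\varepsilon,0)$-solution in $\lceil 4H(2T)^C/\varepsilon^2\rceil$ iterations.*

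The theorem needs no reward gap, no distribution mismatch coefficient, and no bound on the initialization. Its proof (Appendix B) shows that every PG trajectory has length $O(\log 2T)$. The constant $C$ that we obtain is exponential in $S$.

## 4 Meta-Learning for Two-Agent Markov Potential Games

From now on, $N=2$, $\gamma=1/2$, and each agent has actions $\{+1,-1\}$. We fix either base algorithm and any rational $\alpha\in(0,1/2]$. This range contains the inner step sizes used for MAML in [16]. Constants may depend on these two choices.

### 4.1 Realizing Quartics as Meta-Objectives

The states are $1,\dots,n$ and an absorbing state $\bot$ with zero reward. For $|\beta|\le1/100$, let
$$r_\beta(a_1,a_2)=\tfrac12(a_1-\beta)(a_2-\beta).$$
We use two kinds of games. All unspecified rewards are zero, and all unspecified transitions lead to $\bot$.

- A **loop game** starts at $s$ with probability $7/15$, and at $\bot$ otherwise. The reward at $s$ is $r_\beta$, and the joint action $(+1,+1)$ returns to $s$.
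- A **chain game** starts at $s$ with probability $8/15$, and at $s'\ne s$ otherwise. The rewards are $r_\beta$ at $s$ and $r_{\beta'}$ at $s'$. The joint action $(+1,+1)$ at $s$ leads to $s'$.

We may also exchange the two action labels of an agent at a state.

Call a polynomial *normal* if it has the form
$$P(y)=-\sum_{j=1}^n y_j^4+\sum_m P_m\,m(y),$$
where the $P_m$ are rational and each monomial $m$ has degree $1$, $2$ or $3$ and involves at most two variables. Put $B=n+\sum_m|P_m|$.

**Theorem 2.** *There are constants $c_0,C_0>0$ such that the following holds. Let $P$ be normal, $\delta\in(0,1/2)$, and $T\ge C_0\log(B/\delta)$. In time polynomial in $T$ and the input length, one can compute a distribution over loop and chain games, with $O(1)$ games per term of $P$, and a linear map $\theta\mapsto y$, such that:*

*(i) every $(1,c_0/n)$-solution satisfies $\|\nabla P(y)\|_\infty\le\delta$;*

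*(ii) every $\theta$ with $F_T(\theta)\ge F_T(0)$ satisfies $P(y)\ge-\delta$.*

A loop game has a good and a bad pure equilibrium, with a mixed equilibrium between them. Near the mixed one, its value after adaptation is a fixed step-like analytic function of exponentially magnified logits. Varying $\beta$ translates this function. We mix its translates to obtain a global maximum with zero second derivative, which supplies the terms $-y_j^4$ and confines all good initializations to a tiny box. Further loop and chain games, with small weights, supply the other terms.

### 4.2 Lower Bounds for the Meta-Algorithm

The first consequence is unconditional and uses games of a fixed size.

**Theorem 3.** *For all large $T$, there is a distribution over $O(1)$ games with three states that has the following property. Any polygonal path from $0$ to a $(1,0)$-solution along which $F_T\ge F_T(0)$ has $2^{\Omega(T)}$ segments.*

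This covers MAML with any step sizes up to $2/L_F$. It also covers any other method whose steps stay in the initial superlevel set, whatever information the method uses. Since $F_T$ is always $2^{O(T)}$-smooth, the worst-case iteration count of MAML is $2^{\Theta(T)}$ with two agents, against $\mathrm{poly}(T)$ with one.

For unrestricted meta-algorithms, let the input be an explicit list of games with rational data and probabilities, $T$ in unary, and $\varepsilon$ in binary. Then $F_T$ and $\nabla F_T$ can be evaluated to polynomially many bits in polynomial time.

**Theorem 4.** *Finding an $(\varepsilon,0)$-solution is PLS-complete. Hardness holds for $\varepsilon=1$ and distributions over loop and chain games.*

Intractability does not depend on comparing values exactly.

**Theorem 5.** *Finding a $(1,c_0/S)$-solution is CLS-hard for distributions over loop and chain games.*

The proofs of Theorems 2–5 are in Appendix C.

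## 5 Meta-Learning for a Sequence of Games

Long adaptation also has a statistical cost. Suppose that $K$ games with two states arrive one at a time. The meta-learner chooses $\theta^k$, possibly at random, and then observes $\mathbb G^k$ completely. With $f_k(\theta)=\Phi(\zeta^T(\theta;\mathbb G^k);\mathbb G^k)$, its average regret is
$$\mathrm{reg}_K=\max_{\|\theta\|_\infty\le1}\frac1K\sum_{k=1}^K\big(f_k(\theta)-\mathbb E f_k(\theta^k)\big).$$

**Theorem 6.** *Some meta-learner achieves $\mathrm{reg}_K=O(\sqrt{(T+\log K)/K})$ on every sequence. There is also a constant $c>0$ such that, whenever $1\le K\le cT$, every meta-learner has $\mathrm{reg}_K\ge1/12$ on some sequence of loop games.*

For one agent, Theorem 1 and the same upper-bound argument give $O(\sqrt{\log(2KT)/K})$.

## 6 Concluding Remarks

On tasks of a fixed size, a second agent changes the cost of MAML from polynomial to exponential in $T$. On larger state spaces, the problem that MAML solves for two agents is as hard as general local search. Our results have two limits. We do not determine the single-agent complexity when $S$ grows. Our hard instances also use exponentially fine features of the exact meta-objective, so they do not rule out efficient methods for a smoothed objective.

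## A Technical Lemmas

**Lemma 1** (Theorem 3.1 of [10], rescaled). *The following problem is PLS-hard. The input consists of $\varepsilon\le1\le L$ in binary and polynomial-time evaluation procedures for $f:\mathbb R^2\to[-1,1]$ and $\nabla f$, where $f$ is promised to be $L$-smooth. The goal is to find $x$ with $\|\nabla f(x)\|\le\varepsilon$.*

**Lemma 2** (main theorem of [6], in its equivalent approximate form). *The following problem is CLS-hard. Given a rational quadratic $f$ and $\varepsilon\in(0,1)$ in binary, find $x\in[-1,1]^n$ such that $\partial_if(x)\le\varepsilon$ whenever $x_i>-1$, and $\partial_if(x)\ge-\varepsilon$ whenever $x_i<1$.*

The next lemma is a version of Poincaré's construction that allows non-expanding directions.

**Lemma 3.** *Let $\zeta:\mathbb R^m\to\mathbb R^m$ be real analytic with $\zeta(0)=0$. Suppose that $M=D\zeta(0)$ is diagonalizable and that each eigenvalue either equals $\lambda>1$ or has modulus at most $1$. Let $\Pi$ be the spectral projection for $\lambda$. Then there is an analytic map $\Psi$ on the range of $\Pi$ such that*
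$$\zeta^T(\lambda^{-T}Z)=\Psi(\Pi Z)+O(\lambda^{-T/2})$$
*on compact sets, together with any fixed number of derivatives. Moreover, $\Psi(Z)=Z+O(\|Z\|^2)$ and $\Psi(\lambda Z)=\zeta(\Psi(Z))$.*

*Proof.* Use the maximum norm in an eigenbasis. In a complex neighborhood of $0$, we have $\|\zeta(u)-Mu\|\le C\|u\|^2$. Put $u_t=\zeta^t(\lambda^{-T}Z)$ and $\Psi_T(Z)=u_T$. Choose $r$ small, so that in particular $\prod_{j\ge1}(1+2Cr\lambda^{-j})\le2$. Induction gives $\|u_t\|\le2\lambda^{t-T}\|Z\|$ for complex $\|Z\|\le r$ and $t\le T$. By Cauchy's estimates, the maps $\Psi_T$ are uniformly Lipschitz on the ball of radius $r/2$.

Summing the quadratic errors gives $u_t=M^tu_0+O(\lambda^{2t-2T})$. Hence, for $\|Z\|\le r/4$,
$$\Psi_T(Z)=\Psi_{T-t}(\lambda^{T-t}u_t)=\Psi_{T-t}\big((M/\lambda)^tZ\big)+O(\lambda^{t-T}).$$
Taking $t=1$ shows that $\Psi_T$ converges on the range of $\Pi$ at rate $O(\lambda^{-T})$. Taking $t=\lfloor T/2\rfloor$ and using $(M/\lambda)^t=\Pi+O(\lambda^{-t})$ proves the estimate near $0$. Cauchy's estimates give it for the derivatives. The identity $\Psi_T(Z)=\zeta^j(\Psi_{T-j}(\lambda^{-j}Z))$, with $j$ fixed, extends it to every real compact set and gives the functional equation. Finally, $D\Psi_T(0)$ is the identity on the range of $\Pi$. ∎

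## B Proofs for Section 3

### B.1 Proof of Theorem 1

It suffices to treat one task. All constants here depend only on $S,A,\gamma$. Along a PG trajectory, let $\Phi_t=\Phi(\theta_t)$, $g_t=\|\nabla\Phi(\theta_t)\|$, and $\ell=\alpha\sum_{t<T}g_t$. Smoothness gives
$$\tfrac12\alpha g_t^2\le\Phi_{t+1}-\Phi_t\le\tfrac32\alpha g_t^2.$$
Let $\mathcal V$ be the set of values of deterministic policies, so that $|\mathcal V|\le A^S$. By Lemma 4(ii) below and $g_t\le B_G$, every $v\in[\Phi_t,\Phi_{t+1}]$ has $\operatorname{dist}(v,\mathcal V)\le C_3g_t$.

The steps with $g_t<1/T$ contribute at most $1$ to $\ell$. For the others, we use $\alpha g_t\le2(\Phi_{t+1}-\Phi_t)/g_t$. The intervals $[\Phi_t,\Phi_{t+1}]$ have disjoint interiors, so
$$\ell\le1+2\int_{-H}^{H}\min\Big\{T,\frac{C_3}{\operatorname{dist}(v,\mathcal V)}\Big\}\,dv\le C_4\log(2T).$$
By Lemma 4(i), the Jacobian of any consecutive block of updates has norm at most $E:=e^{C_1\ell}\le(2T)^{C_1C_4}$. The chain rule then gives $\|D^2\zeta^T\|\le\alpha TL_HE^3$. Therefore
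$$\|\nabla F_T\|\le B_GE,\qquad\|\nabla^2F_T\|\le L_GE^2+\alpha TB_GL_HE^3.\qquad∎$$

### B.2 Supporting Lemma for Section 3

**Lemma 4.** *For one agent, (i) $\|\nabla^2\Phi\|\le C_1\|\nabla\Phi\|$, and (ii) $\operatorname{dist}(\Phi,\mathcal V)\le C_2\|\nabla\Phi\|$.*

*Proof.* Let $P_\pi$ be the state transition matrix and $R=(I-\gamma P_\pi)^{-1}$. Let $w(s)=\mathbb E\gamma^{\tau_s}$, where $\tau_s$ is the time of the first visit to $s$. The Markov property gives
$$d(s')\le Hw(s'),\qquad w(s')R(s',s)\le d(s).\tag{1}$$

(i) Let dots denote derivatives along a unit direction in $\theta$. Softmax policies satisfy $|\dot\pi|\le2\pi$ and $|\ddot\pi|\le4\pi$. Since $\dot d^\top=\gamma d^\top\dot P_\pi R$ and $\gamma P_\pi R\le R$ entrywise, (1) implies $|\dot d|\le2SHd$. Differentiating the Bellman equation twice gives
$$\ddot\Phi=\sum_{s,a}\big(d(s)\ddot\pi(a|s)+2\dot d(s)\dot\pi(a|s)\big)\bar A(s,a).$$
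Thus $|\ddot\Phi|\le(4+8SH)\|\nabla\Phi\|_1$.

(ii) Replace the policy at one state $s_0$ by a most likely action. The new policy satisfies $\pi'\le A\pi$ at $s_0$, and $w(s_0)$ does not change. The resolvent identity and (1) give
$$d'(s)\le d(s)+d'(s_0)\,A\,R(s_0,s)\le(1+HA)\,d(s).$$
Doing this at every state yields a deterministic policy $\hat a$ with occupancy $\hat d\le(1+HA)^Sd$. By the performance difference identity, its value differs from $\Phi$ by
$$\Big|\sum_s\hat d(s)\bar A(s,\hat a(s))\Big|\le A(1+HA)^S\|\nabla\Phi\|_1.\qquad∎$$

## C Proofs for Section 4

Write $\vartheta_{i,s}=\frac12(\theta_i(+1|s)-\theta_i(-1|s))$, so that the mean action is $x_{i,s}=\tanh\vartheta_{i,s}$. Both base algorithms take the form
$$\vartheta_{i,s}\leftarrow\vartheta_{i,s}+\alpha\kappa_{i,s}q_{i,s},\qquad q_{i,s}=\tfrac12\big(\bar A_i(s,+1)-\bar A_i(s,-1)\big).$$
Here $\kappa_{i,s}=\frac12d(s)(1-x_{i,s}^2)$ for PG, and $\kappa_{i,s}=1$ for NPG. In a loop game, dropping the index $s$, the value $V$ of the active state satisfies
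$$V=\frac{(x_1-\beta)(x_2-\beta)}{2D},\quad D=1-\frac{(1+x_1)(1+x_2)}8,\quad q_1=\frac{x_2-\beta}2+\frac{1+x_2}8V.\tag{2}$$
The formula for $q_2$ is symmetric, and $\Phi=\frac7{15}V$.

Under the uniform policy, every active state of a loop or chain game has $d(s)=8/15$. Accordingly, let $\lambda=1+2\alpha/15$ for PG and $\lambda=1+\alpha/2$ for NPG. Define
$$\Lambda=\lambda^T,\qquad z_s=\tfrac\Lambda2(\vartheta_{1,s}+\vartheta_{2,s}),\qquad\bar z_s=\tfrac\Lambda2(\vartheta_{1,s}-\vartheta_{2,s}).$$
The four labelings of a state replace $z_s$ by $z_s,-z_s,\bar z_s,-\bar z_s$. We say that a state has *shift* $b$ if its reward parameter is $\beta=b/\Lambda$.

### C.1 Proof of Theorem 2

We use Lemmas 5–8, which are proved in Section C.2. Put $\sigma=c'\delta/B^7$ for a small rational constant $c'$, and let $y=z/\sigma$. Choose $C_0$ large enough that $\lambda^{-T/2}\le\sigma^5$ and that all the finitely many shifts below give $|\beta|\le1/100$.

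**Construction.** Take $W,\mu_l,b_l,a$ from Lemma 7. At each state $s$, include the loop games with shifts $b_l$, in all four labelings, with weights $15\mu_l/(7a)$. Let $W_s$ be their total contribution after adaptation. By Lemma 6,
$$aW_s=W(z_s)+W(\bar z_s)+O(\sigma^5)\tag{3}$$
in $C^1$ on bounded sets of $(z_s,\bar z_s)$.

For each monomial $m$, include the combination from Lemma 8 for $\operatorname{sign}(P_m)\,m$, multiplied by $|P_m|\sigma^{4-\deg m}$. These games have total weight $O(B\sigma)$. Round all weights to nonnegative rationals with total error at most $\sigma^5$. The rounding is absorbed by the error terms below. The weights sum to some $w=O(n)$, and dividing by $w$ defines the distribution. Put
$$\Delta=w\,(F_T(\theta)-F_T(0)),\qquad r_s=\max\{|z_s|,|\bar z_s|\},\qquad r=\max_sr_s.$$

**Global bound.** Let $R=2\max_l|b_l|+1$. If $r_s\ge R$, then one of $\pm z_s,\pm\bar z_s$ is at most $-R$. All loop games with that labeling then start in the half-plane of Lemma 5(ii). Therefore $aW_s\le3(1.021)+0.511<3.6$, whereas $aW_s(0)\ge3.8-O(\sigma^5)$. If $r_s\le R$, we use (3) and Lemma 7. In both cases,
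$$W_s-W_s(0)\le-c\min\{r_s^4,1\}+O(\sigma^5)$$
for a constant $c>0$. All potentials are bounded, so for every $\theta$,
$$\Delta\le-c\min\{r^4,1\}+O(B\sigma).$$
Given any constant $r_0\in(0,1)$, we can thus choose $c_0$ and $c'$ so that the hypothesis of either (i) or (ii) forces $r\le r_0$.

**Local expansion.** For $r\le1$, Lemmas 6–8 give
$$\begin{aligned}
\Delta&=\sigma^4P(y)-\sum_s\bar z_s^4+O\Big(r^2\sum_s(z_s^4+\bar z_s^4)+B\sigma r^4+B\sigma^5\Big),\\
\partial_{z_s}\Delta&=\sigma^3\partial_sP(y)+O(r^5+B\sigma r^3+B\sigma^5),\\
\partial_{\bar z_s}\Delta&=-4\bar z_s^3+O(r^5+B\sigma^5).
\end{aligned}\tag{4}$$
Suppose that $\sigma\le r\le r_0$. The terms of $\sigma^4P(z/\sigma)$ of degree below four are $O(B\sigma r^3)$, and their partial derivatives are $O(B\sigma r^2)$. For small $r_0$, it follows that
$$\Delta\le-\tfrac12r^4+O(B\sigma r^3).$$
Likewise, the partial derivative of $\Delta$ in a largest coordinate has magnitude at least $2r^3-O(B\sigma r^2)$.

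Under (ii), $\Delta\ge0$. Under (i), all partial derivatives of $\Delta$ in $z$ and $\bar z$ are $O(n/\Lambda)=O(n\sigma^{10})$. Either hypothesis therefore gives $r=O(B\sigma)$, which also holds trivially if $r<\sigma$. Substituting into (4) gives $\|\nabla P(y)\|_\infty=O(B^7\sigma)$ under (i), and $P(y)\ge-O(B^7\sigma)$ under (ii). Taking $c'$ small completes the proof. ∎

### C.2 Supporting Lemmas for Theorem 2

**Lemma 5.** *In a loop game, let $\vartheta^*=\operatorname{artanh}\beta$.*

*(i) $|V|\le1.021$ everywhere.*

*(ii) The half-plane $\vartheta_1+\vartheta_2\le2\vartheta^*$ is invariant under the update, and $V\le0.511$ on it.*

*(iii) The diagonal $\vartheta_1=\vartheta_2=\vartheta$ is invariant. On it, $\vartheta-\vartheta^*$ keeps its sign, and its magnitude never decreases. While this magnitude is at most $R$, each step multiplies it by at least $1+c(R)$, where $c(R)>0$.*

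*Proof.* Part (i) follows from (2) and $D\ge1/2$. On the diagonal, (2) gives $q=(x-\beta)\big(\frac12+\frac{(1+x)(x-\beta)}{16D}\big)$. The second factor is at least $1/5$, which proves (iii).

For (ii), write $\vartheta_{1,2}=u\pm v$. The update is $u^+=u+\frac\alpha2(\kappa_1q_1+\kappa_2q_2)$. Using (2) and $\partial V/\partial x_i=q_i/D$, we obtain in turn
$$|q_i|\le0.77,\qquad|\partial_uV|\le3.1,\qquad|\partial_uq_i|\le1.5.$$
For PG, we also have $\kappa_i\le1/2$ and $|\partial_u\log\kappa_i|\le3$. Hence $|\partial_u(\kappa_iq_i)|\le2$ for both algorithms, and $u^+$ is nondecreasing in $u$. It is therefore enough to show that $\kappa_1q_1+\kappa_2q_2\le0$ at $u=\vartheta^*$.

There, with $t=\tanh v$,
$$x_1-\beta=\frac{(1-\beta^2)t}{1+\beta t},\qquad x_2-\beta=-\frac{(1-\beta^2)t}{1-\beta t}.$$
The pair $(\kappa_1,\kappa_2)$ is a positive multiple of $(w_1,w_2)$, which is $((1-\beta t)^2,(1+\beta t)^2)$ for PG and $(1,1)$ for NPG. In both cases,
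$$|w_1(x_2-\beta)+w_2(x_1-\beta)|\le2|\beta|t^2.$$
Moreover, $V\le-0.49t^2$, $w_i\ge0.98$, and $2+x_1+x_2\ge1.98$. So (2) gives $w_1q_1+w_2q_2\le t^2/100-t^2/10\le0$, which proves invariance.

On the half-plane, $V>0$ requires $x_1,x_2<\beta$. In that case,
$$(\beta-x_1)(\beta-x_2)\le(1+\beta)^2\Big(1-\frac{1+x_1}{1+\beta}\Big)\le(1+\beta)^2D,$$
and so $V\le(1+\beta)^2/2\le0.511$. ∎

Call a real constant *efficient* if $k$ bits of it can be computed in $\mathrm{poly}(k)$ time.

**Lemma 6.** *There are bounded analytic functions $h$ and $g$ such that the potential after adaptation is*
$$\tfrac7{15}h(z_s-b)\ \text{ in a loop game},\qquad g(z_s-b,\,z_{s'}-b')\ \text{ in a chain game},$$
*where $b,b'$ are the shifts. The error is $O(\lambda^{-T/2})$ in $C^4$ on bounded sets of $(z,\bar z,b,b')$ at the active states. Furthermore, $h(+\infty)=1$, $h(-\infty)=1/2$, and*
$$g(z,z')=\tfrac4{15}(z^2+z'^2)+c_3zz'^2+O(\|(z,z')\|^4),\qquad c_3>0.\tag{5}$$
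*The derivatives of $h$ and $g$ at any fixed rational point are efficient.*

*Proof.* Treat each reward parameter as an extra coordinate that the update leaves fixed. State values vanish to second order at the origin. The linearization therefore has one block for each active state:
$$(\vartheta_1,\vartheta_2,\beta)\mapsto\big(\vartheta_1+(\lambda-1)(\vartheta_2-\beta),\ \vartheta_2+(\lambda-1)(\vartheta_1-\beta),\ \beta\big).$$
Its eigenvalues are $\lambda$, $2-\lambda$ and $1$. The spectral projection for $\lambda$ is $(\frac{\vartheta_1+\vartheta_2}2-\beta)(1,1,0)$. Lemma 3 now gives $h$, $g$ and the error bound.

For a loop game, $\Psi$ lies on the diagonal, and $\Psi(z)$ has the sign of $z$ for small $z\neq0$. The identity $\Psi(\lambda^jz)=\zeta^j(\Psi(z))$ and Lemma 5(iii) show that the logits tend to $\pm\infty$ as $z\to\pm\infty$. The limits of $h$ follow from (2).

For a chain game with $\beta=\beta'=0$, let both agents have $\vartheta=u$ at $s$ and $\vartheta=v$ at $s'$. Then
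$$\Phi=\tfrac4{15}(\tanh^2u+\tanh^2v)+\tfrac1{30}(2\tanh u+\tanh^2u)\tanh^2v.$$
Up to cubic terms, the update is $(u,v)\mapsto(\lambda u+c_1v^2,\ \lambda v+c_2uv)$. The pair $(c_1,c_2)$ is $(\alpha/60,\alpha/30)$ for PG and $(\alpha/16,0)$ for NPG. The functional equation gives, again up to cubic terms,
$$\Psi(z,z')=(z,z')+\frac{(c_1z'^2,\ c_2zz')}{\lambda^2-\lambda}.$$
Substitution proves (5), with $c_3=\frac1{15}+\frac{8(c_1+c_2)}{15(\lambda^2-\lambda)}$.

To compute a derivative to $k$ bits, take $T=O(k)$ and propagate Taylor coefficients through the $T$ updates with polynomially many bits. ∎

**Lemma 7.** *There are finitely many rationals $b_l$ and efficient probabilities $\mu_l$ such that*
$$W(z)=\sum_l\mu_l\big[h(z-b_l)+h(-z-b_l)\big]$$
*satisfies $W(0)>1.9$ and $W(z)=W(0)-az^4+O(z^6)$ for an efficient $a>0$. Moreover, $W(z)\le W(0)-c\min\{z^4,1\}$ on $\mathbb R$ for some $c>0$.*

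*Proof.* Let $\chi$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$, and equal to $1-z^4$ on $[-\frac12,\frac12]$. Set
$$E_t(z)=\tfrac32+\tfrac9{20}(1+tz^2)\chi(z).$$
Let $\mathcal U$ be the convex set of smooth even functions at distance less than $1/200$ from $E_0$, both uniformly on $\mathbb R$ and in $C^4[-\frac12,\frac12]$. Any member of $\mathcal U$ with zero second derivative at $0$ satisfies the three stated estimates. This follows from Taylor's theorem for $|z|\le\frac12$ and from the uniform bound elsewhere.

For small $|t|$, we have $E_t\in\mathcal U$ and $\int|E_t'|<1$. Choose a smooth, even, compactly supported $f_0\ge|E_t'|$ with integral $1$. Then $f=f_0+E_t'$ is a probability density. With $h_\infty(z)=\frac12+\frac12\mathbf 1[z>0]$,
$$\int\big[h_\infty(z-b)+h_\infty(-z-b)\big]f(b)\,db=E_t(z),$$
because both sides have the same derivative and the same limit at infinity.

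Replace $h_\infty(\cdot)$ by $h(J\,\cdot)$. As the integer $J$ grows, the integral converges uniformly to $E_t$ by Lemma 6. So do its derivatives, since they can be placed on $f$. For fixed $J$, finite mixtures with rational nodes and weights approximate the integral in both norms that define $\mathcal U$, because $h$ is smooth and uniformly continuous.

Apply this to a small positive $t$ and a small negative $t$, with the same $J$. We obtain two finite mixtures in $\mathcal U$ whose second derivatives at $0$ have opposite signs. A convex combination of them has second derivative zero, and its weights are efficient by Lemma 6. Rescaling $z$ by $J$ gives $W$. ∎

**Lemma 8.** *Let $m$ be a monomial of degree $1$, $2$ or $3$ in $z_s,z_{s'}$. For either sign, a finite nonnegative combination of the limits in Lemma 6, with relabelings, rational shifts and efficient weights, equals $\mathrm{const}\pm m+O(\|(z_s,z_{s'})\|^4)$.*

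*Proof.* Consider the convex cone generated by the cubic Taylor polynomials of these limits, modulo constants. We show that it is the whole space.

Start with the functions $h(\pm z-b)$ of one variable. If their cone were proper, some $(e_1,e_2,e_3)\ne0$ would satisfy
$$e_2h''\pm(e_1h'+e_3h''')\ge0$$
at all rational points, and hence everywhere. A bounded nonconstant function on $\mathbb R$ is neither convex nor concave, so $e_2=0$. Then $e_1h'+e_3h'''=0$. Any bounded nonconstant solution of this equation is periodic, which contradicts the limits of $h$. Thus the cone contains all one-variable polynomials of degree at most three.

By (5), relabeling at $s$ and exchanging the two states also gives $\pm z_sz_{s'}^2$ and $\pm z_s^2z_{s'}$. Finally, $\partial_1\partial_2g(0,b)=2c_3b+O(b^2)$ takes both signs. This gives $\pm z_sz_{s'}$ after the other terms are cancelled.

By Carathéodory's theorem, each signed monomial is a nonnegative combination of linearly independent generators. Its weights solve a fixed full-rank linear system with efficient entries, so they are efficient. ∎

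### C.3 Proof of Theorem 3

For a large integer $M$, consider a variant of Rosenbrock's function,
$$U(u,v)=(1-u)^2+M^4(v-u^2)^2+(v/10)^4.$$
In the variables $y=(Mu,v/10)$, the polynomial $P=1-U$ is normal, with $B=O(M^4)$. Apply Theorem 2 with $\delta=1/(10M)$. This permits $M=2^{\Omega(T)}$.

The path maps linearly to a polygonal path in $(u,v)$ that starts at the origin. By part (ii), $U\le1.1$ along it, so $u\ge-0.05$ and $|v-u^2|\le1.1/M^2$. Suppose that its endpoint had $u\le1/2$. Then
$$(\partial_u+2u\,\partial_v)U=-2(1-u)+8uv^3/10^4\le-0.9,$$
while part (i) bounds the magnitude of this quantity by $0.2$. Hence the endpoint has $u>1/2$.

If $u$ changes by $\ell$ along a segment, then $v-u^2$ at the midpoint exceeds its average at the two ends by $\ell^2/4$. Thus $|\ell|\le3/M$, and the path has at least $M/6$ segments. ∎

### C.4 Proof of Theorem 4

**Membership.** Assume $\varepsilon\le1$. The chain rule gives a smoothness bound $L\geq1$ for $F_T$ with polynomially many bits. Let $\eta=\varepsilon^2/(16L)$, and let $\hat F$ be a deterministic evaluation of $F_T$ with error at most $\eta/4$. The nodes of the local search problem are pairs $(\theta,k)$, with $\theta$ on a sufficiently fine grid and $k\ge0$ an integer, such that
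$$\|\theta\|_\infty\le k,\qquad\hat F(\theta)\ge\hat F(0)+k\eta.$$
These nodes have polynomial length, include $(0,0)$, and all satisfy $F_T(\theta)\ge F_T(0)$. The objective is $k$. The candidate neighbor increments $k$ and takes a rounded step of length $\varepsilon/(2L)$ along the approximate gradient. If $\|\nabla F_T(\theta)\|>\varepsilon$, this step gains at least $4\eta$, so the neighbor is a node. Every local optimum is therefore an $(\varepsilon,0)$-solution.

**Hardness.** Take an instance of Lemma 1. Put $\nu=(\varepsilon/100)^2$ and $R=500/\varepsilon$, and build the circuit of Lemma 9 below. Let $y_1,y_2$ represent its inputs and $y_3,\dots,y_n$ its gates, with $y_n$ the output. Let $\Gamma_j(y)$ be the affine function or square computed by gate $j$, and let $Y(x)$ be the vector of exact values on input $x$. Define
$$U(y)=y_n^2+\nu(y_1^2+y_2^2)+\mu\sum_{j\ge3}\big(y_j-\Gamma_j(y)\big)^2+\sum_j\tau_jy_j^4.$$
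We will take $\mu$ large and $\tau_j,\delta'>0$ small, all with polynomially many bits. Evaluating the circuit at $0$ with sufficiently fine rounding then gives a rational $y^0$ with $U(y^0)\le20$.

The quartic part of $U$ is diagonal, and we can choose the $\tau_j$ so that its coefficients are fourth powers of rationals. After a rescaling of the coordinates, $U(y^0)-U(y^0+\cdot)$ is normal. By Theorem 2, with $T$ polynomial, any $(1,0)$-solution yields a point $y$ such that
$$U(y)\le21,\qquad\|\nabla U(y)\|_\infty\le\delta'.$$

Let $x=(y_1,y_2)$. All terms of $U$ are nonnegative, so $\|x\|\le R$ and $|y_j-\Gamma_j(y)|\le5/\sqrt\mu$. Fix $i\in\{1,2\}$. Define $v$ by letting $(v_1,v_2)$ be the $i$th unit vector and $v_j=\langle\nabla\Gamma_j(y),v\rangle$ for $j\ge3$. Induction over the gates gives
$$\|y-Y(x)\|_\infty+\|v-\partial_iY(x)\|_\infty\le2^{\mathrm{poly}}/\sqrt\mu,\qquad\|y\|_\infty+\|v\|_\infty\le2^{\mathrm{poly}}$$
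for large $\mu$, where the exponent depends only on the circuit. Every gate penalty has derivative zero along $v$. Hence
$$\langle\nabla U(y),v\rangle=2y_nv_n+2\nu x_i+4\sum_j\tau_jy_j^3v_j.$$
Choose $\delta'$ and the $\tau_j$ so that the left side and the last term have magnitude at most $\varepsilon/20$. Choose $\mu$ so that $y_n\ge1$ and $|v_n-\partial_iY_n(x)|\le\varepsilon/10$. Since $|2\nu x_i|\le\varepsilon/10$, we obtain $|\partial_iY_n(x)|\le\varepsilon/5$. Lemma 9 now gives $|\partial_if(x)|\le2\varepsilon/5$ for both $i$, so $x$ solves the original instance. ∎

**Lemma 9.** *Given an instance of Lemma 1 and $R$ in binary, one can construct in polynomial time a circuit with rational affine gates and squaring gates that has the following properties on $[-R,R]^2$. Its output is within $\varepsilon/5$ of $3+f$ in value and in both partial derivatives. All gate values have magnitude at most $2^{\mathrm{poly}}$.*

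*Proof.* Products can be expressed through squares. We first allow the additional $C^1$ gate $t\mapsto t_+^2$, and remove it afterwards.

Let $\mathsf N$ be the centered quadratic B-spline, which is supported on $[-\frac32,\frac32]$. For a mesh $\eta$ and computed values $\hat f_k$ within $L\eta^2$ of $f(\eta k)$, put
$$\tilde f(x)=\sum_{k\in\mathbb Z^2}\hat f_k\,\mathsf N(x_1/\eta-k_1)\,\mathsf N(x_2/\eta-k_2).$$
These splines reproduce affine functions, so $|\tilde f-f|=O(L\eta^2)$ and $\|\nabla\tilde f-\nabla f\|=O(L\eta)$. Take $\eta$ to be a small multiple of $\varepsilon/L$.

Split the sum into the $16$ classes of $k$ modulo $4$. Within a class, translate each rescaled coordinate $w$ so that the nodes are at $4j+2$. Only the node of the cell $[4j,4j+4]$ containing $w$ can contribute. Find the bits of $j$ by binary search. Replace each test $t>0$ by a $C^1$ piecewise quadratic step with values in $[0,1]$ that is exact for $|t|\ge1/8$. Compute $\hat f_k$ from the bits by an arithmetized Boolean circuit, and multiply it by the two spline factors. For each test, multiply also by a $C^1$ piecewise quadratic flag in $[0,1]$ that is $0$ for $|t|\le1/8$ and $1$ for $|t|\ge1/2$. All of these functions use only the allowed gates.

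This computes the contribution of the class exactly. If every test has $|t|\ge1/2$, the bits are correct and the flags equal $1$. Otherwise, the first test with $|t|<1/2$ shows that $w$ is within $1/2$ of a multiple of $4$, so the true contribution is zero. The computed one is zero as well: either a flag vanishes, or all bits are correct and a spline factor vanishes. All gate values are at most $2^{\mathrm{poly}}$.

It remains to replace $t_+^2$, and by scaling we may assume $|t|\le1$. Let $\psi$ be the $k$-fold iterate of $t\mapsto(3t-t^3)/2$. It is odd, and it is an increasing concave map of $[0,1]$ to itself. Each iteration multiplies $t\in[0,\frac12]$ by at least $11/8$, and multiplies $1-t$ by at most $3/4$ when $t\in[\frac12,1]$. Thus $k=O(\log(1/\xi))$ ensures $1-\psi(t)\le\xi$ for $t\ge\xi/2$. Concavity gives $t\psi'(t)\le1$ on $[0,1]$, and $t\psi'(t)\le2(\psi(t)-\psi(t/2))\le2\xi$ for $t\ge\xi$. It follows that $t^2(1+\psi(t))/2$ approximates $t_+^2$ to within $O(\xi)$ in $C^1[-1,1]$.

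On the relevant ranges, the original gates and their derivatives have Lipschitz constants at most $2^{\mathrm{poly}}$. The replacement therefore changes the output and its gradient by at most $2^{\mathrm{poly}}\xi$, with an exponent independent of $k$. A polynomial $k$ suffices. ∎

### C.5 Proof of Theorem 5

Take an instance of Lemma 2. Let $G\ge1$ bound the sum of the absolute coefficients of each $\partial_if$, and put $\eta=\varepsilon/(10G)$. Choose a fourth power $\mu\ge G/\eta$ of an integer. Choose $m=O(\log(G/\eta))$ with $2^m>G$ and $2^{m+1}(1-\eta)^{2^m}\le\eta/2$. With $y_{i,0}=x_i$, define
$$U=f(x)+\sum_i\Big[\mu\sum_{k=1}^m(y_{i,k}-y_{i,k-1}^2)^2+y_{i,m}^4\Big].$$
After rescaling, $U(0)-U$ is normal. By Theorem 2(i), it suffices to recover a solution from any point with $\|\nabla U\|_\infty\le\delta$, where we may choose $\delta=2^{-\mathrm{poly}}$.

Fix $i$, drop it from the notation, and let $p_k=2\mu(y_{k-1}^2-y_k)$. Then
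$$|\partial_if+2xp_1|\le\delta,\qquad|p_k-2y_kp_{k+1}|\le\delta\quad(1\le k<m),\qquad|p_m-4y_m^3|\le\delta.\tag{6}$$
Inspecting the derivative in a largest rescaled coordinate bounds all $|y_k|$ and $|p_k|$ by some $R=2^{\mathrm{poly}}$ that does not depend on $\delta\le1$. Put $\delta'=5\delta(3R)^m$, and choose $\delta$ so that $\delta'\le\eta\,8^{-m-1}$. We establish three facts.

*First, $y_k,p_k\ge-\delta'$ for $k\ge1$.* By (6), $y_m+2y_m^3/\mu\ge-\delta/2$, so $y_m\ge-\delta$ and $p_m\ge-5\delta$. Suppose that $p_{k+1}\ge-e$, where $\delta\le e\le1/2$. By (6), $y_k(1+p_{k+1}/\mu)\ge-\delta/2$. Thus $y_k\ge-\delta$ and $p_k\ge-3Re$. Downward induction proves the claim.

*Second, $|x_i|\le1+\eta$ for all $i$.* Otherwise, choose $i$ with $|x_i|$ largest. Then $|\partial_if|\le G|x_i|$, so $p_1\le G$. If $|y_{k-1}|\ge1+\eta$ and $p_k\le G$, then $y_k=y_{k-1}^2-p_k/(2\mu)\ge1+\eta$, and (6) gives $p_{k+1}\le G$ when $k<m$. Hence $y_k\ge1$ for all $k\geq1$. But then $p_m\ge3$ and $p_k-1\ge2(p_{k+1}-1)$, so $p_1>2^m>G$, a contradiction.

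*Third, $|x_i|\le1-\eta$ implies $|p_1|\le\eta$.* The first fact gives $|y_k|\le y_{k-1}^2+\delta'$. By induction, $|y_k|\le(1-\eta)^{2^k}+(2^k-1)\delta'\le1$. Then (6) yields $|p_1|\le2^{m+1}|y_m|+2^m\delta\le\eta$.

Round each $x_i$ with $|x_i|>1-\eta$ to its sign. This changes each partial derivative of $f$ by at most $G\eta$. The first inequality in (6) and the three facts show that the rounded point satisfies the conditions of Lemma 2. ∎

## D Proof for Section 5

**Upper bound in Theorem 6.** Each $f_k$ is bounded and $2^{O(T)}$-Lipschitz on a box of constant dimension. A grid with $e^{O(T+\log K)}$ points therefore approximates every comparator to within $1/K$ in every game. Exponential weights over this grid [3] gives the stated regret.

**Lower bound in Theorem 6.** Let $I_0=[-\frac1{100},\frac1{100}]$. In round $k$, let $b_k$ be the midpoint of $I_{k-1}$, and draw an independent uniform sign $\sigma_k$. Let $I_k$ be the right third of $I_{k-1}$ if $\sigma_k=+1$, and the left third otherwise. The game $\mathbb G^k$ has reward $r_{\tanh b_k}$ and returns to its active state on the joint action $(\sigma_k,\sigma_k)$. Up to relabeling, it is a loop game.

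The choice $\theta^k$ is independent of $\sigma_k$. For at least one of the two signs, it lies in the half-plane of Lemma 5(ii). Hence
$$\mathbb E f_k(\theta^k)\le\tfrac7{15}\cdot\tfrac12(1.021+0.511)=\tfrac7{15}\cdot0.766.$$

Now choose $u\in I_K$ and initialize both agents with logits $(u,-u)$. For every $k$, we have $\sigma_k(u-b_k)\ge3^{-K}/100$. By Lemma 5(iii), this signed distance exceeds $5$ after $O(K)$ updates and stays above $5$. If $K\le cT$ for a small enough $c$, then (2) gives $V\ge0.97$ after adaptation in every game. The expected average regret is thus at least $\frac7{15}(0.97-0.766)>1/12$, and some fixed sequence of signs attains this bound. ∎
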